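\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{A mass balance approach\\ to the limit of PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As the damping factor $c$ tends to one, PageRank concentrates on the dead ends of the Web
Graph. Avrachenkov, Litvak and Pham computed the limit by singular perturbation theory, and
other proofs use the ergodic projection of the hyperlink matrix. We give a proof of a few lines
that needs neither. Adding up the balance equations of one dead end cancels the factor $1-c$ and
yields its exact mass, from which the limit can be read off. The proof applies to every finite
stochastic matrix and every restart distribution. We also show by an example that the bounds
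stated by the same authors for the mass of the core component can fail under their hypotheses.
For their fairness criterion based on the normalized PageRank vector, and an irreducible core
that can be left, we give estimates of the damping factor that do not rely on those bounds.
\end{abstract}

\section{Introduction}

PageRank \cite{PB98} orders Web pages by the time that a random surfer spends on them. Let $P$
be the hyperlink matrix of a graph with $n$ pages. The row of a page is the uniform distribution
on the pages it links to, or on all pages if the page is dangling, that is, has no links. At each
step the surfer moves according to $P$ with probability $c\in(0,1)$, and otherwise restarts from
a distribution $w$. The PageRank $\pi=\pi(c)$ is the unique probability row vector that satisfies
the balance equation
\begin{equation}
\label{balance}
\pi=c\,\pi P+(1-c)\,w .
\end{equation}
In the standard model $w$ is uniform. We write $\one$ for a column of ones of any dimension.

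At $c=1$ equation (\ref{balance}) usually has many solutions, because the graph has many dead
ends, which the links allow the surfer to enter but not to leave. The main theorem of
Avrachenkov, Litvak and Pham \cite[Proposition~1]{ALP06} identifies the solution that is
selected as $c\to1$; see also \cite{ALP07,ALP08}. Their proof quotes a general lemma on
singularly perturbed Markov chains and then solves the aggregated chain that the lemma provides.

The shortest alternative known to us writes $\pi(c)=(1-c)w[I-cP]^{-1}$ and uses the classical
fact that $(1-c)[I-cP]^{-1}$ tends to the ergodic projection $P^*$, the Ces\`aro limit of the
powers of $P$. This is the approach of Boldi, Santini and Vigna \cite{BSV09}. Horn and
Serra-Capizzano \cite{HS06} obtain the projection from the semisimplicity of the eigenvalue~$1$.
Ces\`aro limits also appear in the classwise analysis of Masuyama \cite{M26}, and Abola et al.\
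\cite[Lemma~5]{A19} use the convergence of $P^k$ when all states lie in closed aperiodic classes.
Written out in full, the route through $P^*$ has three steps: prove that $P^*$ exists, deduce the
limit of the resolvent, and compute the blocks of $P^*$.

In the present work we dispense with all three steps. Our proof uses only the two facts that are
needed to write the limit down: each dead end has a unique stationary distribution, and a certain
inverse matrix exists. The ingredients of the proof are familiar. The solution of (\ref{balance})
on a transient block is used in \cite{ALP06}. Summing the equations over a set of pages is the
idea of the energy balance of Bianchini, Gori and Scarselli \cite{BGS05}, and it is an elementary
form of the solvability condition of perturbation theory. The remark that limit points of
$\pi(c)$ are stationary for $P$ is standard, see e.g.\ \cite{BST25}. Our contribution is the
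observation that these remarks already make a complete proof.

The paper is organized as follows. Section~\ref{sec:ergodic} contains the proof of the main
theorem and can be read on its own. In Section~\ref{sec:escc} we turn to the other proposition
of \cite{ALP06}, which bounds the PageRank mass of the core of the graph, and we show that it is
false as stated. In Section~\ref{sec:half} we sum the balance equations once more, now over the
core, to estimate the damping factor given by the third fairness criterion of \cite{ALP06}.
Section~\ref{sec:conclusions} concludes. The two facts mentioned above are proved in the Appendix.

\section{Ergodic structure and the limit of PageRank}
\label{sec:ergodic}

In this section $P$ is any finite stochastic matrix and $w$ is any probability vector. A dead end
is a closed communicating class of $P$. Listing the dead ends first and the remaining, transient,
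states last, we have
\[
P=\left[\begin{array}{cccc}
Q_1 & & 0 & 0\\
 & \ddots & & \vdots\\
0 & & Q_m & 0\\
\tilde R_1 & \cdots & \tilde R_m & \tilde T
\end{array}\right],
\]
where each $Q_i$ is stochastic and irreducible, possibly periodic. We split
$\pi=[\pi_1\ \cdots\ \pi_m\ \pi_0]$ and $w=[w_1\ \cdots\ w_m\ w_0]$ in the same way. If there are
no transient states, the terms that involve them are omitted. Recall that
\begin{itemize}
\item[(a)] $I-c\tilde T$ is invertible for all $c\in[0,1]$, including $c=1$;
\item[(b)] $Q_i$ has a stationary distribution $\mu_i$, and $xQ_i=x$ implies $x=(x\one)\mu_i$.
\end{itemize}

\begin{proposition}
\label{prop:limit}
We have $\lim_{c\to1}\pi(c)=[\bar\pi_1\ \cdots\ \bar\pi_m\ 0]$, where
\begin{equation}
\label{limit}
\bar\pi_i=\left(w_i\one+w_0[I-\tilde T]^{-1}\tilde R_i\one\right)\mu_i,\qquad i=1,\ldots,m.
\end{equation}
\end{proposition}

\noindent{\bf Proof.}
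By (a), the vector $y(c)=w_0[I-c\tilde T]^{-1}$ is continuous on $[0,1]$. The last block of
(\ref{balance}) gives $\pi_0=(1-c)y(c)$, which tends to $0$. With this value of $\pi_0$, the
$i$-th block of (\ref{balance}) reads
\begin{equation}
\label{block}
\pi_i[I-cQ_i]=(1-c)\left(w_i+c\,y(c)\tilde R_i\right).
\end{equation}
Multiply by $\one$. Since $[I-cQ_i]\one=(1-c)\one$, the factor $1-c$ cancels:
\begin{equation}
\label{mass}
\pi_i\one=w_i\one+c\,y(c)\tilde R_i\one .
\end{equation}
Let $x$ be a limit point of $\pi_i(c)$ as $c\to1$. Then $xQ_i=x$ by (\ref{block}), and
$x\one=w_i\one+y(1)\tilde R_i\one$ by (\ref{mass}). Hence $x=\bar\pi_i$ by (b). Being bounded and
having only this limit point, $\pi_i(c)$ converges to $\bar\pi_i$.
\qed

For uniform $w$ we have $w_i\one=n_i/n$ and $w_0=(n_{\tilde T}/n)u_{\tilde T}$, where $n_i$ and
$n_{\tilde T}$ are the sizes of the blocks and $u_{\tilde T}$ is the uniform distribution on the
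transient states. Then (\ref{limit}) is exactly the formula of \cite[Proposition~1]{ALP06}.

The proof shows what happens to the singularity. At $c=1$ the equations (\ref{block}) lose one
piece of information, the total mass of $\pi_i$, because their sum becomes $0=0$. Dividing the
sum by $1-c$ before passing to the limit preserves that information.

Note also that (\ref{mass}) is exact for every $c$. Since $y(c)=\sum_{k\ge0}c^kw_0\tilde T^k$, it
shows that the mass of each dead end is a nondecreasing convex function of $c$, which starts
from the share $w_i\one$. In particular, for uniform $w$ and no transient states the mass is
$n_i/n$ for all $c$. Thus the equal limiting masses $1/m$ stated in \cite[Theorem~2.2]{BST25} do
not hold in general.

\section{Bounds on the PageRank mass of ESCC}
\label{sec:escc}

From now on $w$ is uniform. The core of the graph, called the Extended Strongly Connected
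Component (ESCC) in \cite{ALP06}, is the communicating class of $P$ that contains the giant
strongly connected component. The remaining pages form the Pure OUT component. As in
\cite{ALP06}, we assume that
\begin{equation}
\label{escc}
P=\left[\begin{array}{cc}Q&0\\R&T\end{array}\right],\qquad
T\mbox{ is irreducible},\qquad T\ne0,\qquad R\ne0,
\end{equation}
where $T$ is the block of the ESCC. Let $n_T$ be its size, $\alpha=n_T/n$, $u_T$ the uniform
distribution on the ESCC, and $\lambda_1$ the spectral radius of $T$. Put
\[
a_k=u_TT^k\one,\qquad p_1=a_1,\qquad A(c)=\sum_{k\ge0}a_kc^k=u_T[I-cT]^{-1}\one .
\]
Thus $a_k$ is the probability that a walk started from $u_T$ is still in the ESCC after $k$
steps, and $0<p_1<1$. The states of the ESCC are transient, so $A(1)$ is finite by
Lemma~\ref{lm}. The ESCC block of (\ref{balance}) is
\begin{equation}
\label{Tblock}
\pi_T=c\,\pi_TT+(1-c)\alpha u_T .
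\end{equation}
Hence the mass of the ESCC is $\pi_T\one=\alpha f(c)$, where
\[
f(c)=(1-c)A(c)=1-\sum_{k\ge1}(a_{k-1}-a_k)c^k
\]
decreases strictly from $1$ to $0$ on $[0,1]$.

In this notation, Proposition~2 of \cite{ALP06}, which is Proposition~3 of \cite{ALP07}, makes
two assertions:
\begin{itemize}
\item[(i)] if $p_1<\lambda_1$, then $A(c)<1/(1-c\lambda_1)$ for all $c\in(0,1)$;
\item[(ii)] if $1/(1-p_1)<A(1)$, then $A(c)>1/(1-cp_1)$ for all $c\in(0,1)$.
\end{itemize}
The proof in \cite{ALP06} assumes that two decreasing concave functions with the same values at
$0$ and $1$ cannot cross in between. They can, and the next proposition shows that the gap cannot
be closed.

\begin{proposition}
\label{prop:example}
There is a graph with $23$ pages, of the form (\ref{escc}), that satisfies the hypotheses of both
(i) and (ii), while the inequality in (i) is reversed for $c\in[0.58,1)$ and the inequality in
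(ii) is reversed for all sufficiently small $c>0$.
\end{proposition}

\noindent{\bf Proof.}
Take four layers $L_1,L_2,L_3,L_4$ with $5,1,6,8$ pages, and a dead end that is a directed cycle
of three pages. For $j=1,2,3$, each page of $L_j$ links to all pages of $L_{j+1}$. Each page of
$L_4$ links to the three pages of the dead end and to one page of $L_1$, chosen so that every
page of $L_1$ receives a link. The $20$ pages of the layers are strongly connected and form the
ESCC.

The walk can leave the ESCC only from $L_4$, and it does so with probability $3/4$. Therefore
\[
p_1=1-\tfrac34\cdot\tfrac{8}{20}=0.7,\qquad
a_2=1-\tfrac34\cdot\tfrac{14}{20}=0.475,\qquad
a_3=1-\tfrac34\cdot\tfrac{15}{20}=0.4375,
\]
and $T^4\one=\frac14\one$. The last equality gives $\lambda_1=1/\sqrt2$ and $a_{k+4}=a_k/4$, so
that
\[
A(c)=\frac{1+0.7c+0.475c^2+0.4375c^3}{1-c^4/4},\qquad
\frac1{1-c\lambda_1}=\frac{1+\lambda_1c+\frac12c^2+\frac12\lambda_1c^3}{1-c^4/4}.
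\]
Both hypotheses hold, because $0.7<1/\sqrt2$ and $1/(1-p_1)=10/3<209/60=A(1)$. On the other hand,
since $\lambda_1<0.71$,
\[
A(c)-\frac1{1-c\lambda_1}>\frac{c\,(-0.01-0.025c+0.0825c^2)}{1-c^4/4},\qquad c\in(0,1).
\]
The quadratic in the numerator is positive at $c=0.58$ and increases from there on. Finally,
\[
A(c)-\frac1{1-cp_1}=(a_2-p_1^2)c^2+O(c^3)=-0.015c^2+O(c^3),
\]
which is negative for small $c>0$.
\qed

The bounds do hold, as weak inequalities, when $p_1^k\le a_k\le\lambda_1^k$ for all $k$, as one
sees by comparing the series term by term. It is already noted in \cite{ALP06} that this is the
case when the ratios $a_k/a_{k-1}$ increase, and the ratios were observed to increase in both
datasets of that paper. Our example therefore does not contradict the experiments reported there.

\section{When the damping factor is close to 1/2}
\label{sec:half}

Let $\gamma(c)=\pi_TT\one/\pi_T\one$ be the probability of staying in the ESCC for one step,
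starting from its normalized PageRank vector. The third fairness criterion of \cite{ALP06}
selects the damping factor $c^*$ for which $f(c^*)=\gamma(c^*)$. The interval
$1/(1+\lambda_1)<c^*<1/(1+p_1)$ was derived there from (i) and (ii). We now estimate $c^*$
without these assertions. The equation for $c^*$ below is equivalent to the one found in
\cite{ALP06}.

\begin{proposition}
\label{prop:half}
Assume (\ref{escc}) and let $w$ be uniform. Then $f(c)=\gamma(c)$ has exactly one solution $c^*$
in $(0,1)$, namely the root of $cA(c)=1$, and
\[
\frac12<c^*\le\frac{2}{1+\sqrt{1+4p_1}} .
\]
Moreover, $c^*\le1/(1+f(c_0))$ for every $c_0\in(0,1)$ such that $f(c_0)\ge(1-c_0)/c_0$.
\end{proposition}

\noindent{\bf Proof.}
Multiplying (\ref{Tblock}) by $\one/\alpha$ gives $f=c\gamma f+1-c$, which can be rearranged as
\[
cf\,(\gamma-f)=(1-f)\bigl(cf-(1-c)\bigr).
\]
On $(0,1)$ we have $0<f<1$. So $f=\gamma$ if and only if $cf=1-c$, that is, $cA(c)=1$. The
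function $cA(c)$ increases strictly from $0$ to $A(1)\ge1+p_1>1$, hence the root $c^*$ exists and
is unique. It satisfies $c^*=1/(1+f(c^*))>1/2$. It also satisfies $c^*(1+p_1c^*)\le1$, which is
the first upper bound. The condition on $c_0$ says that $c_0A(c_0)\ge1$. Then $c^*\le c_0$, so
$f(c^*)\ge f(c_0)$, and the second upper bound follows.
\qed

The first bound gives $c^*<0.85$ as soon as $p_1\ge0.21$. The second bound needs a single
PageRank computation. According to \cite{ALP06}, at $c_0=0.85$ the Pure OUT component receives
$1.95$ times its share of pages in the INRIA dataset and $3.44$ times its share in the FrMathInfo
dataset. With the component sizes reported there, we obtain
\[
f(0.85)=1-0.95\cdot\frac{17903}{300682}>0.943
\qquad\mbox{and}\qquad
f(0.85)=1-2.44\cdot\frac{4103}{760016}>0.986,
\]
respectively. Hence $0.5<c^*<0.515$ for the first dataset and $0.5<c^*<0.504$ for the second.

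The interval of \cite{ALP06} itself can fail under the hypotheses of (i) and (ii). In the graph
of Proposition~\ref{prop:example}, the point $c=1/(1+\lambda_1)$ exceeds $0.58$. At this point
$cA(c)>c/(1-c\lambda_1)=1$, and therefore $c^*<1/(1+\lambda_1)$.

\section{Conclusions}
\label{sec:conclusions}

The limit of PageRank as $c\to1$ follows directly from the balance equation. The equations of a
dead end determine the shape of its limiting distribution, and their sum, divided by $1-c$,
determines its mass. The bounds of \cite{ALP06} on the mass of the ESCC need stronger hypotheses
than the stated ones. Nevertheless, for the criterion based on the normalized PageRank vector,
the conclusion that the damping factor is close to $1/2$ on the two datasets of that paper
follows from the reported data without those bounds.

\section*{Appendix: Two standard facts}

We include the textbook proofs of (a) and (b) to keep the paper self-contained.

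\begin{lemma}
\label{lm}
In the notation of Section~\ref{sec:ergodic}:
\begin{itemize}
\item[(a)] for $c\in[0,1]$ the series $\sum_{k\ge0}c^k\tilde T^k$ converges, and so it is the
inverse of $I-c\tilde T$;
\item[(b)] there is a probability vector $\mu_i$ with $\mu_iQ_i=\mu_i$, and every real row vector
$x$ with $xQ_i=x$ equals $(x\one)\mu_i$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
(a) From every state there is a path of length at most $n$ to a closed class. Hence all row sums
of $\tilde T^n$ are less than one, and the powers of $\tilde T$ decay geometrically.

(b) Let $xQ_i=x$. Then $|x|\le|x|Q_i$ entrywise, and the two sides have the same sum, so they are
equal. Thus the positive part $(|x|+x)/2$ is invariant too. A nonnegative invariant vector that
is positive at a state is positive at all its successors. By irreducibility, either $x>0$ or
$x\le0$ entrywise. In particular, $x\one=0$ forces $x=0$. Since $[I-Q_i]\one=0$, a nonzero
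invariant row vector exists, and dividing it by its sum gives $\mu_i>0$. For any invariant $x$,
the vector $x-(x\one)\mu_i$ is invariant with sum zero, so it vanishes.
\qed

\end{document}
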